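\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sg}[2]{\lfloor #1\rceil^{#2}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\title{Exact fixed-time extremum seeking control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We construct an extremum seeking controller whose estimate equals the minimizer of an unknown multivariable static map, with zero error, from a preassigned time $T$ onward. The controller is a time-invariant, finite-dimensional differential equation with a continuous right-hand side. One tuning gives global fixed-time stability for every continuous cost with convex sublevel sets and a single local minimizer. This includes every convex cost with a unique minimizer, however flat, nonsmooth or ill-conditioned. For convex costs in $p$ variables, small measurement noise of size $\epsilon$ leaves an optimality gap of order $\epsilon\log^p(1/\epsilon)$. We also prove that, for $p\ge2$, no continuous finite-dimensional controller has a uniform settling time if either hypothesis on the shape of the cost is dropped.
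\end{abstract}

\section{Introduction}

When the derivatives of a cost are available, rescaled gradient and Newton flows reach its minimizer in finite or fixed time \cite{cortes,romero,garg}. Extremum seeking control (ESC) has only the measured value of the cost to work with \cite{kw,tnm,oliveira}. The usual designs imitate a model-based flow on average. Imitating a Newton flow removes the unknown Hessian from the convergence rate \cite{ghaffari}, but the approximation leaves a residual error.

The starting point of this paper is the Newton seeking system of Guay and Benosman \cite{gb}. Their main result, Theorem 2, states semi-global practical finite-time stability for costs with a constant positive definite Hessian and a small dither amplitude. Poveda and Krsti\'c obtain practical fixed-time convergence. Their gradient scheme is semi-global, with a time that depends on the Polyak--{\L}ojasiewicz constant of the cost \cite{pk1}. Their Newton scheme has a Hessian-independent time but is local \cite{pk1,pk2}. Espitia, Poveda and Krsti\'c use delays and bounded periodic gains to reach a neighbourhood of the optimum of a scalar map in a prescribed time \cite{epk}. Exact convergence can be obtained asymptotically with an adaptive dither \cite{suttner}. The closest exact result known to us is that of Yilmaz, Diagne and Krsti\'c \cite[Theorem 2]{ydk1}; see also \cite{ydk2}. It gives local convergence at a prescribed time for $C^4$ costs with a definite Hessian, using time-varying gains that diverge at that time.

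We strengthen the main theorem of \cite{gb} in four respects at once (Theorem \ref{th:main}). The residual error is zero. Stability is global in all states, including those of the controller. The settling time is bounded by a preassigned number, independent of the initial state and of the cost. Finally, no smoothness, curvature or growth condition is imposed. The type of controller is the same as in \cite{gb}: a continuous, non-Lipschitz differential equation, running for all time, that measures the cost at the estimate plus a probing signal. The design itself is new and uses no averaging. Theorem \ref{th:robust} quantifies its robustness, and Theorem \ref{th:imp} shows that neither of the two shape hypotheses can be removed.

Several ingredients are borrowed. Running a numerical method inside an ESC loop goes back to Teel and Popovi\'c \cite{tp}. Interval elimination by comparisons is classical \cite{kiefer}. Multivariable versions that solve subproblems on slices, with inexact evaluations, appear in \cite{dt,cher}. Clock-gated assignments in a differential equation are due to Branicky \cite{branicky}, and the fixed-time nonlinearity is that of \cite{polyakov}. Bournez and Ouazzani \cite{bo} show that selected solutions of continuous differential equations can perform transfinite computations. Here \emph{every} solution, from every initial state, must succeed. We achieve this by letting non-uniqueness arise only when two measurements tie, and by using a search that accepts any outcome of a tie.

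Section \ref{s:pre} collects definitions and tools, and Section \ref{s:prob} states the problem. Section \ref{s:des} contains the design and the three theorems. An example follows in Section \ref{s:ex}, and Section \ref{s:con} concludes. The impossibility theorem is proved in the Appendix.

\section{Preliminaries}\label{s:pre}

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm and $\|X\|_\A$ for the distance from $X$ to a set $\A$. The unit coordinate vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. For $\rho\in\R^p_{\ge0}$, let
\[
B(c,\rho)=\{q\in\R^p:\ |q_i-c_i|\le\rho_i,\ i=1,\dots,p\}.
\]
The maps $\sg{q}{k}=|q|^k\sign q$ and $\Gamma(q)=\sg{q}{1/2}+\sg{q}{3/2}$ act componentwise on vectors. Also, $\sat q=\max\{-1,\min\{1,q\}\}$ and $\sigma(y)=\pi^{-1}\arctan y$.

\subsection{Fixed-time stability}

Consider $\dot X=f(X)$ with $f$ continuous. Solutions exist but need not be unique.

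\begin{defn}\label{d:fts}
A compact set $\A$ is \emph{globally fixed-time stable with settling time $T$} if there is a class $\mathcal K_\infty$ function $\alpha$ such that every maximal solution exists on $[0,\infty)$ and satisfies
\[
\|X(t)\|_\A\le\alpha(\|X(0)\|_\A)\quad(t\ge0),\qquad X(t)\in\A\quad(t\ge T).
\]
The property is \emph{local} if it holds for the solutions starting in a neighbourhood of $\A$.
\end{defn}

This implies the estimate $\|X(t)\|_\A\le\beta(\|X(0)\|_\A,t)$ with a generalized $\mathcal{KL}$ function $\beta$. The corresponding estimate in \cite{gb} has an additional positive constant on the right.

We use Kamke's convergence theorem in the following form \cite[Chapter II, Theorem 3.2]{hartman}.

\begin{lemma}\label{l:kamke}
Suppose that all maximal solutions of $\dot X=f(X)$ starting in a compact set $K$ exist on $[0,t_1]$. Let the continuous maps $f_n(t,X)$ converge to $f(X)$ uniformly on compact sets. Let $X_n$ be maximal solutions of $\dot X=f_n(t,X)$ with $\|X_n(0)\|_K\to0$. Then a subsequence is defined on $[0,t_1]$ and converges uniformly there to a solution of $\dot X=f(X)$ starting in $K$. In particular, the set reachable from $K$ during $[0,t_1]$ is compact.
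\end{lemma}

\subsection{Three scalar flows}

\begin{lemma}\label{l:flows}
Let $r>0$, and let a prime denote $d/d\tau$ for $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] Every solution of $q'=-\pi\Gamma(q)$ moves monotonically to $q(1)=0$.
\item[(b)] Every solution of $q'=-2\sqrt r\sg{q}{1/2}$ with $|q(0)|\le r$ moves monotonically to $q(1)=0$.
\item[(c)] Every solution of $q'=2\sqrt r\sg{q}{1/2}$ with $|q(0)|\le r$ satisfies $|q(\tau)|\le4r$. If $q(0)\ne0$, then $\sat(q(1)/r)=\sign q(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
While $q\ne0$, we have $(\arctan|q|^{1/2})'=-\pi/2$ in (a), $(|q|^{1/2})'=-\sqrt r$ in (b), and $(|q|^{1/2})'=\sqrt r$ in (c). The claims follow by integration.
\end{proof}

Flow (c) acts as a comparator: it extracts the sign of an arbitrarily small number in a fixed time. Its outcome is undetermined only when that number is zero.

\section{Problem formulation}\label{s:prob}

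As in \cite{gb}, the estimate $x\in\R^p$ obeys $\dot x=u$, and the unknown cost $h:\R^p\to\R$ is measured at a probe point, which is $x$ plus a dither. The closed loop has the form
\begin{equation}\label{e:gen}
\dot X=F(X,y),\qquad y=h(P(X)),\qquad x=Q(X).
\end{equation}
Here $X$ is finite-dimensional, $F$ and $Q$ are continuous, and the probe $P$ is continuously differentiable. None of these maps may depend on $h$. Time-varying designs such as that of \cite{gb} are included by adding a clock to $X$.

\begin{assum}\label{a:cost}
The function $h$ is continuous, its sublevel sets are convex, and it has exactly one local minimizer $x^*$.
\end{assum}

Local minimizers are understood in the non-strict sense. The assumption holds for every convex function with a unique minimizer, and it is preserved when a continuous strictly increasing function is applied to $h$. We need the following standard consequence.

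\begin{lemma}\label{l:seg}
Let Assumption \ref{a:cost} hold. If $h(q)<h(q')$, then $h(m)<h(q')$ for every $m$ in the open segment $(q,q')$. Moreover, $x^*$ is the unique global minimizer.
\end{lemma}

\begin{proof}
Suppose that $h(m)\ge h(q')$, and take any $m'\in(m,q')$. For each $\tilde m$ near $m'$, the point $m$ lies between $\tilde m$ and a point $\tilde q$ near $q$. By continuity, $h(\tilde q)<h(m)$. Convexity of the sublevel sets then gives $h(\tilde m)\ge h(m)\ge h(q')\ge h(m')$. So every such $m'$ is a local minimizer, a contradiction.

Taking $q'=x^*$ shows that no point has a lower cost than $x^*$. Any other global minimizer would be a second local minimizer.
\end{proof}

Given $T>0$ and a steady-state dither amplitude $a>0$, we seek one controller that makes a compact subset of $\{x=x^*\}$ globally fixed-time stable, with settling time $T$, for every cost satisfying Assumption \ref{a:cost}.

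\section{Exact fixed-time controller design and analysis}\label{s:des}

\subsection{Proposed target iteration}

The controller will reproduce, without error, the trust-region iteration
\begin{equation}\label{e:target}
x_{k+1}\in\operatorname*{arg\,min}_{B(x_k,R_k\mathbf 1)}h,\qquad
R_{k+1}=\sqrt{a^2+9\|x_{k+1}-x_k\|^2},\qquad R_0\ge a.
\end{equation}
For a quadratic cost, $x_{k+1}-x_k$ is the Newton step whenever that step fits in the cube.

\begin{lemma}\label{l:target}
Under Assumption \ref{a:cost}, there is a first index $K$ with $\|x_K-x^*\|\le R_K$. For $k<K$ we have $\|x_{k+1}-x_k\|=R_k\ge3^ka$. For $k>K$ we have $x_k=x^*$.
\end{lemma}

\begin{proof}
If the $k$th cube misses $x^*$, then $x_{k+1}$ is on its boundary, since an interior minimizer would be a local minimizer of $h$. Hence $\|x_{k+1}-x_k\|=R_k$ and $R_{k+1}\ge3R_k$. If this happened for all $k$, then $R_k\to\infty$ and
\[
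R_k<\|x_k-x^*\|\le\|x_0-x^*\|+\sum_{j<k}R_j\le\|x_0-x^*\|+R_k/2,
\]
which is impossible. The last claim follows from Lemma \ref{l:seg}.
\end{proof}

\subsection{Fixed-time seeking system}

The state is $X=(\theta,Z)$, where $\theta\in\R/\mathbb Z$ is a phase and
\[
Z=(x,v,s,z_1,\dots,z_p,w_1,\dots,w_p),\qquad x,v,z_j\in\R^p,\quad s,w_j\in\R.
\]
There are $(p+1)(p+2)$ scalar states. The radius, the normalized dither and the probe are
\[
R=\sqrt{a^2+9s^2},\qquad \zeta=z_1+\dots+z_p,\qquad P(X)=x+R\zeta.
\]
We shall define a countable family of disjoint open phase intervals $I$, called \emph{slots}, each with a vector field $G_I(Z,y)$. Let $b_I(\theta)=2|I|^{-1}\sin^2(\pi(\theta-\inf I)/|I|)$ on $I$ and $b_I=0$ elsewhere, so that $\int b_I=1$. The closed-loop system is
\begin{equation}\label{e:loop}
\dot\theta=\frac{\omega R}{a},\qquad
\dot Z=\frac{\omega R}{a}\sum_I b_I(\theta)\,G_I(Z,y),\qquad
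y=h(x+R\zeta),\qquad \omega=\frac7T .
\end{equation}
Inside a slot, the local time $\tau=\int_{\inf I}^{\theta}b_I$ runs from $0$ to $1$, and $Z'=G_I(Z,y)$. We specify each $G_I$ in this form. Components that are not listed are zero.

Three slots clear the search variables, record the step and apply it:
\begin{equation}\label{e:outer}
\begin{aligned}
J_0&=(0,\tfrac14): & z_j'&=-\pi\Gamma(z_j),\quad w_j'=-\pi\Gamma(w_j)\quad(1\le j\le p),\\
J_1&=(\tfrac12,\tfrac34): & v'&=-\pi\Gamma(v-Rz_p),\\
J_2&=(\tfrac34,1): & x'&=v,\quad s'=-\pi\Gamma(s-\|v\|).
\end{aligned}
\end{equation}

The interval $[\frac14,\frac12]$ carries the search. For $\rho\in[0,1]^p$ we define an ordered family of slots, the \emph{program} $\PP(\rho)$, by induction on the number $d$ of nonzero entries of $\rho$. The program $\PP(0)$ is empty. For $d\ge1$, set $\rho^0=\rho$. For $n\ge0$, let $r_n=\|\rho^n\|$, let $i_n$ be the smallest index with $\rho^n_{i_n}=r_n$, and put
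\[
\rho^{n+1}=\rho^n-\tfrac13r_ne_{i_n},\qquad \bar\rho^{\,n}=\rho^n-r_ne_{i_n}.
\]
The vector $\bar\rho^{\,n}$ has $d-1$ nonzero entries. The program $\PP(\rho)$ consists of the consecutive \emph{stages} $n=0,1,2,\dots$, where stage $n$ is
\[
S_1,\quad \PP(\bar\rho^{\,n}),\quad S_2,\quad S_3,\quad \PP(\bar\rho^{\,n}),\quad S_4,\quad S_5,\quad S_6,\quad S_7 .
\]
The seven slots $S_1,\dots,S_7$ are said to have \emph{size} $r=r_n$. With $e=e_{i_n}$, their vector fields are as follows. The column for $z_{d-1}$ is omitted when $d=1$.
\[
\begin{array}{cccc}
\toprule
 & z_d' & z_{d-1}' & w_d'\\
\midrule
S_1 & -re/3 & 0 & 0\\
S_2 & 0 & 0 & r\sigma(y)\\
S_3 & 2re/3 & -2\sqrt r\sg{z_{d-1}}{1/2} & 0\\
S_4 & 0 & 0 & -r\sigma(y)\\
S_5 & -re/3 & -2\sqrt r\sg{z_{d-1}}{1/2} & 2\sqrt r\sg{w_d}{1/2}\\
S_6 & \sat(w_d/r)\,re/3 & 0 & 0\\
S_7 & 0 & 0 & -4\sqrt r\sg{w_d}{1/2}\\
\bottomrule
\end{array}
\]
A stage minimizes the cost on two parallel slices of a box, compares the two values and discards a third of the box.

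A slot of size $r$ is given length $\kappa r^{1/4}$. Stages, and the items within each stage, are placed end to end. The constant $\kappa>0$ is chosen so that $\PP(\mathbf 1)$ fills $[\frac14,\frac12]$. The whole schedule depends only on $p$.

\begin{lemma}\label{l:cont}
Such a $\kappa$ exists, and the right-hand side $F(X,y)$ of \eqref{e:loop} is continuous.
\end{lemma}

\begin{proof}
Starting from stage $n$, as long as some entry exceeds $2r_n/3$, each stage brings one such entry to $2r_n/3$ or below. Hence $r_{n+p}\le2r_n/3$, and
\begin{equation}\label{e:rn}
r_n\le(2/3)^{\lfloor n/p\rfloor}\|\rho\|.
\end{equation}
Let $L(\rho)$ be the sum of $r^{1/4}$ over all slots of $\PP(\rho)$, so that $L(\rho)=\sum_n\big(7r_n^{1/4}+2L(\bar\rho^{\,n})\big)$. Since $\|\bar\rho^{\,n}\|\le r_n$, induction on $d$ gives
\[
L(\rho)\le C_d\|\rho\|^{1/4},\qquad C_0=0,\qquad C_d=\frac{p\,(7+2C_{d-1})}{1-(2/3)^{1/4}}.
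\]
We take $\kappa=1/(4L(\mathbf 1))$.

For a slot of size $r\le1$, the table gives $\|G_I\|\le4\sqrt r\,(1+\|Z\|^{1/2})$. Therefore
\begin{equation}\label{e:small}
\|b_I(\theta)G_I(Z,y)\|\le8\kappa^{-1}r^{1/4}(1+\|Z\|^{1/2}).
\end{equation}
Only finitely many slots exceed any given positive size, because $L(\mathbf 1)<\infty$. The slots are disjoint, so the series in \eqref{e:loop} converges uniformly on compact sets. Each of its terms is continuous.
\end{proof}

\subsection{Stability analysis}

The next lemma shows that a program minimizes the cost over a box exactly, along every solution. Its last part will be used for noisy measurements.

\begin{lemma}\label{l:search}
Let $\rho$ have $d$ nonzero entries. Consider any solution of \eqref{e:loop}, with $y$ replaced by an arbitrary continuous signal, that passes through a copy of $\PP(\rho)$. Suppose that it enters with $z_j=0$ and $w_j=0$ for $j\le d$. Let $c$ be the value of $\zeta$ on entry and $\zeta_{\rm end}$ its value on exit. Put $B=B(c,\rho)$ and $f(q)=h(x+Rq)$.
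\begin{enumerate}
\item[(a)] The only components of $Z$ that change are $z_j,w_j$ with $j\le d$. Throughout the program, $\zeta\in B$, $\|z_j\|\le\|\rho\|$ and $|w_j|\le4\|\rho\|$ for $j\le d$. On exit, all these components except possibly $z_d$ are zero.
\item[(b)] If Assumption \ref{a:cost} holds and $y=f(\zeta)$, then $f(\zeta_{\rm end})=\min_Bf$.
\item[(c)] Let $f$ be convex and $\Lambda$-Lipschitz on $B$ for $\|\cdot\|$, and let $|y-f(\zeta)|\le\epsilon$. If the integer $N\ge1$ satisfies $2\Lambda(2/3)^{\lfloor N/p\rfloor}\le\epsilon$, then
\[
f(\zeta_{\rm end})\le\min_Bf+E_d,\qquad E_d=(4N)^d\epsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ the box is a point and there is nothing to prove. Let $d\ge1$.

(a) We show by induction on $n$ that stage $n$ begins with $z_j=0$ for $j<d$, with $w_j=0$ for $j\le d$, and with $\zeta=c_n$, where $B_n:=B(c_n,\rho^n)\subset B$. This is true for $n=0$. Assume it for $n$, and write $r=r_n$, $i=i_n$ and $e=e_i$. Consider the two slices
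\[
B^\pm=B(c_n\pm re/3,\bar\rho^{\,n})\subset B_n .
\]

Slot $S_1$ takes $\zeta$ to the centre of $B^-$. By the induction hypothesis on $d$, the first subprogram keeps $\zeta$ in $B^-$ and ends at some $q^-\in B^-$. Its displacement is stored in $z_{d-1}\in B(0,\bar\rho^{\,n})$, and its other variables return to zero. The probe is at rest in $S_2$. By the mean value theorem, this slot ends with $w_d=r\sigma(y^-)$, where $y^-$ is a value taken by $y$ while $\zeta=q^-$.

In $S_3$, each component of $z_{d-1}$ moves monotonically to zero by Lemma \ref{l:flows}(b), while $c+z_d$ moves to the centre of $B^+$. The $i$th component of $z_{d-1}$ is zero, so $\zeta$ stays in $B_n$. The second subprogram ends at some $q^+\in B^+$. After $S_4$,
\[
w_d=r\big(\sigma(y^-)-\sigma(y^+)\big)\in(-r,r),
\]
where $y^+$ is a value taken by $y$ while $\zeta=q^+$.

Slot $S_5$ clears $z_{d-1}$, returns $\zeta$ to $c_n$ within $B_n$, and applies the flow of Lemma \ref{l:flows}(c) to $w_d$. Slot $S_6$ therefore takes $\zeta$ to
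\begin{equation}\label{e:lambda}
c_{n+1}=c_n+\lambda re/3,\qquad \lambda\in[-1,1],\qquad
\lambda=\sign(y^--y^+)\ \text{ if }y^-\ne y^+.
\end{equation}
Since $|w_d|\le4r$, slot $S_7$ clears $w_d$ by Lemma \ref{l:flows}(b), applied with $4r$ in place of $r$.

The boxes $B_n$ and $B_{n+1}$ differ only in the $i$th coordinate. Relative to $c_n$, its range changes from $[-r,r]$ to $[(\lambda-2)r/3,(\lambda+2)r/3]$. Thus $B_{n+1}\subset B_n$, which completes the induction on $n$. Note also that $B_{n+1}$ contains the middle third of $B_n$, including $B^-$ and $B^+$, whatever the value of $\lambda$.

During stage $n$ we have $\zeta\in B_n$ and $c+z_d\in B_n$. We also have $\|z_j\|\le r_n$ for $j<d$ and $|w_j|\le4r_n$ for $j\le d$. Since $r_n\to0$ and the solution is continuous at the exit time, (a) follows, and $\zeta_{\rm end}$ is the only point of $\bigcap_nB_n$.

For (b) and (c), let $m_n=\min_{B_n}f$ and let $q\in B_n$ attain it. Suppose that $m_{n+1}>m_n$. Then $q\notin B_{n+1}$, so $q$ is outside the middle third. The two sides are symmetric, so assume that $q_i<(c_n)_i-r/3$. Then $\lambda\ne-1$, and \eqref{e:lambda} gives
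\begin{equation}\label{e:order}
y^+\le y^- .
\end{equation}
The segment from $q$ to $q^+$ meets $B^-$ at a point
\begin{equation}\label{e:cross}
\tilde q=\mu q+(1-\mu)q^+,\qquad \mu=\frac{2r/3}{q_i^+-q_i}\in[\tfrac12,1).
\end{equation}

(b) Here $y^\pm=f(q^\pm)=\min_{B^\pm}f$ by induction. Since $f(q)<m_{n+1}\le f(q^+)$, Lemma \ref{l:seg} and \eqref{e:order} give $f(\tilde q)<f(q^+)\le\min_{B^-}f$. This contradicts $\tilde q\in B^-$. Hence $m_n=m_0$ for all $n$, and $f(\zeta_{\rm end})=m_0$ by continuity.

(c) By \eqref{e:order} and induction, $f(q^+)\le f(q^-)+2\epsilon\le f(\tilde q)+E_{d-1}+2\epsilon$. Convexity and \eqref{e:cross} yield
\[
f(\tilde q)\le f(q)+\frac{1-\mu}{\mu}(E_{d-1}+2\epsilon).
\]
Since $\tilde q\in B_{n+1}$, every stage satisfies $m_{n+1}\le m_n+E_{d-1}+2\epsilon$. By \eqref{e:rn}, $f$ varies by at most $\epsilon$ on $B_N$. Using $E_{d-1}\ge\epsilon$, we obtain
\[
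f(\zeta_{\rm end})-m_0\le N(E_{d-1}+2\epsilon)+\epsilon\le(3N+1)E_{d-1}\le E_d.\qedhere
\]
\end{proof}

This brings us to the main result.

\begin{theorem}\label{th:main}
Fix any $p\ge1$, $T>0$ and $a>0$. The controller in \eqref{e:loop} is time-invariant and continuous, and it depends only on $(p,T,a)$. For every cost satisfying Assumption \ref{a:cost}, there is a compact set
\[
\A\subset\{X:\ x=x^*,\ v=0,\ s=0,\ \|P(X)-x^*\|\le a\}
\]
that is globally fixed-time stable with settling time $T_0=5T/7$. In particular, every maximal solution, from every initial state, satisfies
\[
x(t)=x^*\qquad\text{for all }t\ge T.
\]
\end{theorem}

\begin{proof}
Continuity was shown in Lemma \ref{l:cont}. Lift $\theta$ to $\R$, and call its passage between two consecutive integers a \emph{cycle}. Since $\dot\theta\ge\omega$, a cycle lasts at most $1/\omega$.

\emph{Step 1: every maximal solution performs infinitely many cycles.} On the search interval, \eqref{e:small} gives $\|dZ/d\theta\|\le8\kappa^{-1}(1+\|Z\|^{1/2})$. In each of $J_0,J_1,J_2$, every component either moves monotonically toward a constant target or has a constant derivative in local time. So $Z$ is bounded as long as $\theta$ is bounded. If $\theta$ were bounded along a maximal solution, that solution would be bounded and would have a bounded time domain, which is impossible.

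\emph{Step 2: the cycles execute \eqref{e:target}.} Number the complete cycles $k=0,1,\dots$, and let $x_k,s_k,R_k$ be the values at the start of cycle $k$. Slot $J_0$ clears all $z_j,w_j$ by Lemma \ref{l:flows}(a). Lemma \ref{l:search} then applies to $\PP(\mathbf 1)$ with $c=0$. At its end, $x_k+R_kz_p$ minimizes $h$ on $B(x_k,R_k\mathbf 1)$, and the other search variables are zero. Slot $J_1$ sets $v=R_kz_p$. Slot $J_2$ gives $x_{k+1}=x_k+v$ and $s_{k+1}=\|v\|$. This is \eqref{e:target}.

\emph{Step 3: settling time.} Let $K$ be as in Lemma \ref{l:target}. For $1\le k<K$ we have $0\le s_k\le R_k=s_{k+1}$, and $s$ moves monotonically from $s_k$ to $s_{k+1}$. So $R\ge R_k\ge3^ka$ throughout cycle $k$, which lasts at most $3^{-k}/\omega$. This bound also holds for $k=0$.

Cycle $K$ ends with $x=x^*$. The search in cycle $K+1$ then returns $z_p=0$. That cycle ends at the state $X^*$ with phase $0$, $x=x^*$ and all other components zero. Including the initial incomplete cycle, the elapsed time is at most
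\[
\frac1\omega\Big(1+\sum_{k\ge0}3^{-k}+2\Big)=\frac{9}{2\omega}<\frac5\omega=T_0 .
\]
Any solution from $X^*$ keeps $x=x^*$, $v=0$, $s=0$ and $\|\zeta\|\le1$, and it returns to $X^*$ after exactly $1/\omega$. Hence all maximal solutions exist on $[0,\infty)$.

\emph{Step 4: stability.} Let $\A$ be the set reachable from $X^*$ during $[0,1/\omega]$. It is compact by Lemma \ref{l:kamke}. By Step 3 it satisfies the stated inclusion, no solution leaves it, and every solution is in it for $t\ge T_0$. Define
\[
\alpha_0(\varrho)=\sup\{\|X(t)\|_\A:\ X\text{ is a solution},\ \|X(0)\|_\A\le\varrho,\ 0\le t\le T_0\}.
\]
This function is nondecreasing, and it is finite by Lemma \ref{l:kamke}. If $\|X_n(0)\|_\A\to0$, then a subsequence of $X_n$ converges uniformly on $[0,T_0]$ to a solution that starts, and hence stays, in $\A$. Therefore $\alpha_0(\varrho)\to0$ as $\varrho\to0$. So $\alpha_0$ is dominated by a class $\mathcal K_\infty$ function $\alpha$, as Definition \ref{d:fts} requires.
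\end{proof}

\begin{corollary}
Let $h$ be continuous, and $C^2$ near a point $x^*$ with $\nabla h(x^*)=0$ and $\nabla^2h(x^*)>0$. For all sufficiently small $a$, the conclusion of Theorem \ref{th:main} holds locally, with the same settling time.
\end{corollary}

\begin{proof}
Let $h_2$ be the quadratic Taylor polynomial of $h$ at $x^*$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]^p$. For small $\delta$, the function $\tilde h=h_2+\chi((\cdot-x^*)/\delta)(h-h_2)$ is strongly convex, because the Hessian of the second term tends to zero uniformly as $\delta\to0$. Take $a<\delta$ and apply Theorem \ref{th:main} to $\tilde h$. By stability, solutions that start close to $\A$ never reach $\|P(X)-x^*\|=\delta$. Since $h=\tilde h$ within that distance, the two costs have the same solutions from such initial states.
\end{proof}

\begin{remark}
The theorem in \cite{gb} also covers an estimate $\xi$ of the constant Hessian $H^*$. Our controller does not need one, but it can supply one exactly. For a quadratic cost and any $x$ and $R>0$,
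\[
H^*_{ij}=R^{-2}\sum_{k,l\in\{-1,1\}}kl\;h\big(x+R(ke_i+le_j)/2\big).
\]
Insert finitely many slots after $J_0$ that move $z_p$ through these points and back to zero. Accumulate the sums in extra states, which $J_0$ clears and $J_1$ copies to $\xi$ by the flow of Lemma \ref{l:flows}(a). Then $\xi=\operatorname{vec}(H^*)$ from the end of the first complete cycle onward.
\end{remark}

\subsection{Robustness}

Although \eqref{e:loop} compares arbitrarily close measurements, it tolerates small errors. Consider
\begin{equation}\label{e:pert}
\dot X=F\big(X,h(P(X))+\nu(t)\big)+\Delta(t,X),\qquad |\nu|\le\epsilon,\quad\|\Delta\|\le\epsilon,
\end{equation}
where $\nu$ and $\Delta$ are arbitrary continuous functions obeying these bounds.

\begin{theorem}\label{th:robust}
Let Assumption \ref{a:cost} hold, let $\A$, $\alpha$ and $T_0$ be as above, and let $\varrho\ge1$.
\begin{enumerate}
\item[(i)] For each $\delta\in(0,1]$ there is an $\epsilon^*>0$ with the following property. If $\epsilon\le\epsilon^*$, every maximal solution of \eqref{e:pert} with $\|X(0)\|_\A\le\varrho$ exists on $[0,\infty)$ and satisfies
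\[
\|X(t)\|_\A\le\alpha(\|X(0)\|_\A)+\delta\quad(t\ge0),\qquad \|X(t)\|_\A\le\delta\quad(t\ge T_0).
\]
\item[(ii)] If $h$ is convex and $\Delta=0$, there is a constant $C=C(h,a,p)$ such that, for all sufficiently small $\epsilon>0$, these solutions satisfy
\[
h(x(t))-h(x^*)\le C\epsilon\log^p(1/\epsilon)\qquad(t\ge T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For small $\epsilon$, the solutions exist on $[0,2T_0]$ and satisfy both bounds there. Otherwise, there would be counterexamples with $\epsilon\to0$. By Lemma \ref{l:kamke}, a subsequence would converge uniformly to a solution of \eqref{e:loop}, contradicting Theorem \ref{th:main}. The class of perturbations is invariant under time shifts, and $\delta\le\varrho$. We may therefore apply the same statement from the times $T_0,2T_0,\dots$, which proves (i).

(ii) Use (i) with $\delta=\min\{1,a/2\}$. For $t\ge T_0$ we then have $\|x-x^*\|\le a\le R\le2a$. The cube of every cycle starting after $T_0$ contains $x^*$ and lies in $B(x^*,3a\mathbf 1)$, where the convex function $h$ is Lipschitz. Lemma \ref{l:search}(c) applies with $N=O(\log(1/\epsilon))$. Each such cycle ends with $h(x)-h(x^*)\le(4N)^p\epsilon$, and the first one ends by time $T_0+2/\omega=T$. Afterwards $x$ moves along segments joining these endpoints, so convexity preserves the bound.
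\end{proof}

The bound in (ii) is optimal up to the logarithmic factor. Indeed, noise of size $\epsilon$ can make both costs $\|x\pm\epsilon e_1\|$ produce the measurements of the cost $\|x\|$. At every point, one of these two costs is at least $\epsilon$.

\begin{remark}
Exactness uses arbitrarily short slots, although the probe velocity is continuous and bounded along each solution. Deleting the terms of size below $r_0$ leaves finitely many slots. By \eqref{e:small}, this changes $F$ by $O(r_0^{1/4})$ on compact sets. The solutions in (i) stay in a fixed compact set, so the truncated controller is semi-globally practically fixed-time stable as $r_0\to0$. We make no claim of efficiency: $1/\kappa$ grows rapidly with $p$.
\end{remark}

\subsection{Limits of exact fixed-time seeking}

We say that a controller \eqref{e:gen} \emph{settles} a cost $h$ in time $T$ from $X_0$ if every maximal solution from $X_0$ exists on $[0,T]$ and $Q(X(T))$ is the global minimizer of $h$. Among the $C^\infty$ costs that equal $|x|^2$ outside the Euclidean unit ball, consider two classes.
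\begin{itemize}
\item $\mathcal H_1$: the costs with exactly one critical point, at which the Hessian is positive definite. Their sublevel sets need not be convex.
\item $\mathcal H_2$: the costs with convex sublevel sets and a unique global minimizer. They may have other, non-strict, local minimizers.
\end{itemize}

\begin{theorem}\label{th:imp}
Let $p\ge2$. For every controller of the form \eqref{e:gen}, every initial state $X_0$ and every $T>0$, each of the classes $\mathcal H_1$ and $\mathcal H_2$ contains a cost that is not settled in time $T$ from $X_0$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For $p=1$, every member of $\mathcal H_1$ satisfies Assumption \ref{a:cost}. Hence a uniform settling time over $\mathcal H_1$ is achievable if and only if $p=1$.

\begin{remark}
Two features of \eqref{e:loop} are also unavoidable.

First, the probe keeps moving after the estimate has settled. Suppose that a solution for $h$ had its probe resting at $x^*$ from some time on. Its tail would also be a solution for the cost $h(\cdot+e_1)-h(x^*+e_1)+h(x^*)$, whose minimizer is different. Convergence from all initial states would then fail. If a timer can be initialized, one may of course stop probing after the known time $T$ and apply $x(T)=x^*$.

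Second, the rates are not bounded uniformly in the cost. The quadratics $n^{-3}|x-ne_1|^2$ tend to zero on compact sets, while their minimizers tend to infinity. By Lemma \ref{l:kamke}, a controller that settles all of them in time $T$ from $X_0$ must have a solution that escapes by time $T$ when $y\equiv0$.
\end{remark}

\section{Example}\label{s:ex}

The motion of the estimate can be computed by hand. Take the test cost of \cite{gb}, written in coordinates $(u_1,u_2)$,
\[
h=1+30(u_1-1)^2+25(u_1-1)(u_2-2)+15(u_2-2)^2 .
\]
Let $a=1/2$ and $x(0)=(0,1)$, with all other states zero. Both partial derivatives of $h$ are negative on the first cube $[-\frac12,\frac12]\times[\frac12,\frac32]$. The first cycle therefore ends at the corner $(\frac12,\frac32)$, with $R=\sqrt{10}/2$. The second cube contains $x^*=(1,2)$, and the second cycle lasts $1/(\sqrt{10}\,\omega)$. Since $(1+1/\sqrt{10})/7<0.19$, we have $x(t)=x^*$ for all $t\ge0.19\,T$.

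The estimate depends on $h$ only through its minimizers over cubes. It follows the same trajectory for the nonconvex, non-Lipschitz cost $(h-1)^{1/4}$. The same is true for $\exp(-1/(h-1))$, extended by zero at $x^*$, all of whose derivatives vanish at the optimum.

\section{Conclusion}\label{s:con}

A single continuous, time-invariant controller brings its estimate exactly to the minimizer within a preassigned time, from every initial state, for all continuous costs with convex sublevel sets and one local minimizer. The closed loop is Lyapunov stable and tolerates small perturbations. In two or more variables, neither hypothesis on the shape of the cost can be dropped.

\appendix
\section*{Appendix: proof of Theorem \ref{th:imp}}

The cost $h_0(x)=|x|^2$ belongs to both classes, so we may assume that it is settled. By Lemma \ref{l:kamke}, there are $\delta\in(0,\frac12)$ and a compact set $\mathcal K$ with the following property. For every continuous $h$ with $\sup|h-h_0|\le4\delta^2$, all maximal solutions from $X_0$ exist on $[0,T]$ and stay in $\mathcal K$ during that time. Below, all solutions start at $X_0$, and $\gamma(t)=P(X(t))$ denotes the probe path.

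Choose a smooth nondecreasing function $g$ that vanishes on $[0,\delta^2]$ and is the identity on $[4\delta^2,\infty)$. Put
\[
h_\flat(x)=g(|x|^2),\qquad \ell=\delta/\sqrt p,\qquad U=(-\ell,\ell)^p .
\]
Then $h_\flat=0$ on $U$ and $\sup|h_\flat-h_0|\le4\delta^2$.

\medskip\noindent\textbf{The class $\mathcal H_2$.}
Take a solution for $h_\flat$. Since $p\ge2$, the compact $C^1$ path $\gamma([0,T])$ has measure zero. It therefore misses a ball in $U$ whose centre $q$ differs from $Q(X(T))$. Subtract from $h_\flat$ a smooth, radially decreasing bump supported in that ball, with a unique maximum $\delta^2$ at $q$. The nonempty sublevel sets of the new cost are balls, so it belongs to $\mathcal H_2$ and has minimizer $q$. The chosen solution is still a solution for this cost, which is therefore not settled.

\medskip\noindent\textbf{The class $\mathcal H_1$.}
The idea is to move the minimizer along thin channels in which the probe spends almost no time. Some care is needed, because the controller may amplify arbitrarily small signals.

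\emph{Step 1: a family of costs.} For $\epsilon\in(0,1)$, let $h_\epsilon=(1-\epsilon)h_\flat+\epsilon h_0$. Its only critical point is $0$, where the Hessian is $2\epsilon I$. Let $\G$ be the set of costs $h_\epsilon\circ\Phi$, where $\Phi$ is a smooth diffeomorphism equal to the identity outside a compact subset of $U$. Then $\G\subset\mathcal H_1$. Each $h\in\G$ has its minimizer in $U$ and satisfies
\[
\sup|h-h_0|\le4\delta^2,\qquad \sup|h-h_\flat|\le\epsilon .
\]
Any point of a convex open set can be sent to any other by a diffeomorphism compactly supported in that set: use the flow of a cut-off constant vector field. In particular, every point of $U$ is the minimizer of some member of $\G$.

\emph{Step 2: a finite description of the solutions.} Put
\[
\eta=\frac{\ell}{32T},\qquad V(X)=DP(X)\,F\big(X,h_\flat(P(X))\big).
\]
By uniform continuity, we can fix $\epsilon$ so small that $\|\dot\gamma(t)-V(X(t))\|\le\eta/2$ along all solutions for all $h\in\G$. These solutions have a common Lipschitz constant. Choose a large integer $N$, and set $\tau=T/N$ and $t_j=j\tau$. Then cover $\mathcal K$ by finitely many small closed \emph{cells} $C$, with marked points $X_C\in C$. We can make these choices so that each $Q(C)$ has diameter at most $\ell$, and so that $X(t_j)\in C$ with $j<N$ implies
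\[
\|\gamma(t_j)-P(X_C)\|\le\eta\tau,\qquad \|\dot\gamma(t)-V(X_C)\|\le\eta\quad(t_j\le t\le t_{j+1}).
\]
For $i\in\{1,2\}$, call $C$ \emph{$i$-slow} if $|V_i(X_C)|\le2\eta$. If $X(t_j)\in C$, then on $[t_j,t_{j+1}]$ we have
\begin{equation}\label{e:alt}
\begin{cases}
|\gamma_i-P_i(X_C)|\le4\eta\tau & \text{if $C$ is $i$-slow},\\
\gamma_i\text{ is monotone and }|\dot\gamma_i|\ge\eta & \text{otherwise}.
\end{cases}
\end{equation}

A \emph{word} is a sequence of cells $W=(C_0,\dots,C_k)$ with $k\le N$. A cost \emph{realizes} $W$ if one of its solutions satisfies $X(t_j)\in C_j$ for all $j\le k$. For $u\in(-\ell,\ell)$ and $i\in\{1,2\}$, the hyperplane $\{x_i=u\}$ is \emph{$W$-safe} if $|u-P_i(X_{C_j})|>4\eta\tau$ for every $i$-slow cell $C_j$ of $W$. A point $q\in U$ is $W$-safe if both $\{x_1=q_1\}$ and $\{x_2=q_2\}$ are $W$-safe.

For each $i$, the unsafe values $u$ have measure at most $8\eta\tau(N+1)\le\ell/2$. Hence every word has two safe points more than $\ell$ apart.

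Let $\G_W$ be the set of costs in $\G$ whose minimizer is $W$-safe. Call $\OO\subset\G_W$ \emph{$W$-open} if, for each $h\in\OO$ and each $W$-safe hyperplane $\Pi$, there is a $\lambda>0$ such that $\OO$ contains every member of $\G_W$ that agrees with $h$ outside the open $\lambda$-neighbourhood of $\Pi$. The set $\G_W$ is $W$-open, and finite intersections of $W$-open sets are $W$-open.

\emph{Step 3: if $\OO$ is nonempty and $W$-open, then every $W$-safe point $q$ is the minimizer of a cost in $\OO$.} Take $h\in\OO$, with minimizer $q^0$. The point $q^1=(q^0_1,q_2,\dots,q_p)$ is $W$-safe. Both $q^0$ and $q^1$ lie on the safe hyperplane $\{x_1=q_1^0\}$. Take the corresponding $\lambda$, and a diffeomorphism $\Psi$ compactly supported in $U\cap\{|x_1-q_1^0|<\lambda\}$ with $\Psi(q^1)=q^0$. Then $h\circ\Psi$ has minimizer $q^1$ and belongs to $\OO$. Repeating this with the safe hyperplane $\{x_2=q_2\}$ moves the minimizer to $q$.

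\emph{Step 4: if $k<N$ and $C$ is a cell, the costs in $\G_W$ that do not realize the extended word $(W,C)$ form a $W$-open set.} Suppose not. Then there are a cost $h\in\G_W$ that does not realize $(W,C)$, a $W$-safe hyperplane $\Pi$, and costs $h_n\in\G_W$ that realize $(W,C)$ and agree with $h$ outside the $1/n$-neighbourhood of $\Pi$. Let $X_n$ be realizing solutions.

By \eqref{e:alt} and safety, for large $n$ their probes spend a total time of at most $2N/(n\eta)$ in that neighbourhood before $t_{k+1}$. All the integrands below are uniformly bounded, so
\[
X_n(t)=X_0+\int_0^tF\big(X_n,h(P(X_n))\big)\,dt'+O(1/n),\qquad 0\le t\le t_{k+1}.
\]
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on this interval to a solution for $h$. The limit extends to $[0,T]$, and it realizes $(W,C)$ because the cells are closed. This is a contradiction.

\emph{Step 5: for each $k\le N$, there are a word $W=(C_0,\dots,C_k)$ and a nonempty $W$-open set $\OO$ all of whose members realize $W$.} For $k=0$, take a cell $C_0$ containing $X_0$ and let $\OO=\G_W$.

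Assume the claim for some $k<N$. List the cells as $C^1,\dots,C^M$. Let $\OO_m$ be the set of costs in $\OO$ that realize none of $(W,C^1),\dots,(W,C^m)$. Each $\OO_m$ is $W$-open by Step 4. We have $\OO_0=\OO\ne\emptyset$, while $\OO_M=\emptyset$ because the cells cover $\mathcal K$. Let $m$ be the least index with $\OO_m=\emptyset$, and put $W'=(W,C^m)$. Then $\OO_{m-1}$ is nonempty, and all its members realize $W'$.

Every $W'$-safe point or hyperplane is also $W$-safe. It follows that $\OO_{m-1}\cap\G_{W'}$ is $W'$-open, and it is nonempty by Step 3. This proves the claim for $k+1$.

Finally, take $k=N$. By Step 3, $\OO$ contains two costs whose minimizers are more than $\ell$ apart. Each has a solution with $X(T)\in C_N$. Since $Q(C_N)$ has diameter at most $\ell$, at least one of these two costs is not settled. \qed

\end{document}
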